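\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rE}{\mathcal{E}}
\newcommand{\rF}{\mathcal{F}}
\newcommand{\env}{\bar{\mathcal{E}}}
\newcommand{\bX}{\overline{X}}
\newcommand{\bY}{\overline{Y}}
\newcommand{\conx}{\mathbb{X}_{\alpha,\beta}}
\newcommand{\cony}{\mathbb{Y}_{\beta}}
\newcommand{\dmf}{\overline{\rho}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ue}{\mathbf{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textit{#1}}}
\DeclareMathOperator{\law}{Law}

\title{Blow-up and a killed mean-field limit for a consensus-based algorithm on Lagrangian and bilinear min-max problems}
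\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\textbf{Abstract.} The mean-field limit of the consensus-based min-max algorithm of \cite{BHQ} was established in \cite{HW} for bounded costs. This excludes Lagrangians and bilinear games, whose upper envelope takes the value $+\infty$. For two classes of such costs, with isotropic noise and Gaussian-type initial laws, we prove that the proposed mean-field equation has no solution on any time interval, and we determine what the particles do instead. The first class consists of bounded perturbations of convex--concave costs whose envelope is bounded on a convex body and infinite outside it, under Lipschitz and coercivity conditions. If the maximizing variable has dimension at least three, the particles converge to a well-posed McKean--Vlasov equation with killing. In this limit the constraint is imposed exactly, and a maximizing particle escapes to infinity when its partner first violates it. The second class consists of nondegenerate bilinear games in any dimension. With $N$ particles and noise strength $\sigma$, the maximizing swarm then has radius $N^{\sigma^2t/(2\log 2-1)+o(1)}$ at time $t$, while the minimizing consensus converges to the exact solution at any fixed temperatures.

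\section{Introduction}

In a min-max problem, one agent chooses $x$ so as to do as well as possible against the worst reply $y$ of a second agent:
\begin{align*}
\min_{x\in\RR^{d_1}}\env(x),\qquad \env(x):=\sup_{y\in\RR^{d_2}}\rE(x,y).
\end{align*}
The value $+\infty$ of the upper envelope $\env$ is how this formulation expresses constraints. For the bilinear game $\rE(x,y)=x\cdot y$, the envelope is finite only at the solution $x=0$. If $K$ is a nonempty bounded open convex set, then the Lagrangian
\begin{align}\label{eq:lagr}
\rE(x,y)=f(x)+x\cdot y-\sup_{z\in K}z\cdot y
\end{align}
has envelope $f$ on $\overline K$ and $+\infty$ elsewhere.

Borghi, Huang and Qiu \cite{BHQ} introduced a derivative-free method for min-max problems, based on consensus-based optimization (CBO) \cite{PTTM,CCTT}. Given inverse temperatures $\alpha,\beta>0$, it uses two nested weighted means,
\begin{align*}
\cony(\nu,x):=\frac{\int y\,e^{\beta\rE(x,y)}\diff\nu(y)}{\int e^{\beta\rE(x,y)}\diff\nu(y)},\qquad
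\conx(\mu,\nu):=\frac{\int x\,e^{-\alpha\rE(x,\cony(\nu,x))}\diff\mu(x)}{\int e^{-\alpha\rE(x,\cony(\nu,x))}\diff\mu(x)}.
\end{align*}
We also use these formulas for nonzero measures of mass less than one. With isotropic noise and parameters $\lambda,\sigma>0$, the $N$ pairs of particles solve
\begin{align}\label{eq:cbo}\tag{CBO}
\begin{cases}
\diff X_t^i=-\lambda(X_t^i-m_t^N)\diff t+\sigma|X_t^i-m_t^N|\diff B_t^{X,i},\\
\diff Y_t^i=-\lambda(Y_t^i-b_t^N(X_t^i))\diff t+\sigma|Y_t^i-b_t^N(X_t^i)|\diff B_t^{Y,i},\\
m_t^N=\conx(\rho_t^{X,N},\rho_t^{Y,N}),\qquad b_t^N=\cony(\rho_t^{Y,N},\cdot).
\end{cases}
\end{align}
Here $\rho_t^{X,N}$ and $\rho_t^{Y,N}$ are the empirical measures of the two swarms. The initial positions have laws $\rho_0^X$ and $\rho_0^Y$, and all initial positions and Brownian motions are independent. For locally Lipschitz $\rE$ the coefficients are locally Lipschitz and grow linearly, so there is a unique strong solution; compare \cite[Theorem 1.1]{HW}. The mean-field equation proposed in \cite{BHQ} is
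\begin{align}\label{eq:mf}\tag{MF CBO}
\begin{cases}
\diff\bX_t=-\lambda(\bX_t-m_t)\diff t+\sigma|\bX_t-m_t|\diff B_t^X,\\
\diff\bY_t=-\lambda(\bY_t-b_t(\bX_t))\diff t+\sigma|\bY_t-b_t(\bX_t)|\diff B_t^Y,\\
m_t=\conx(\dmf_t^X,\dmf_t^Y),\qquad b_t=\cony(\dmf_t^Y,\cdot),
\end{cases}
\end{align}
where $\dmf_t^X=\law(\bX_t)$, $\dmf_t^Y=\law(\bY_t)$ and $\law(\bX_0,\bY_0)=\rho_0^X\otimes\rho_0^Y$.

\subsection{Motivation}

Huang and Warnett \cite{HW}, building on \cite{GHV}, proved that \eqref{eq:mf} is well posed and approximates \eqref{eq:cbo} at the Monte Carlo rate, given enough moments. Their theorem on the particle system allows unbounded costs, but their mean-field theorems require $\rE$ to be bounded. They therefore cover no nonconstant convex--concave cost. In particular they leave out the introductory examples $xy$ and $x^4/4-x^2/2+xy$ of \cite{BHQ}.

The convergence theorem of \cite{BHQ} also assumes a bounded cost. Passing to $\tanh\rE$, as suggested there, does not bring these examples within its scope, because it also needs a maximizer of $\rE(x,\cdot)$ for every $x$. For the related saddle-point algorithm, the mean-field theory of \cite{HQR} assumes a finite upper envelope, and the uniform-in-time estimates of \cite{BDEZ} confine the particles to a compact set.

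One might expect better estimates to remove these assumptions. We show that the equation itself has to change. Multiplicative noise immediately gives the maximizing swarm log-normal tails, which cannot support the weight $e^{\beta\rE(x,y)}$ at an infeasible point $x$. In the finite system, the reply to such an $x$ is dictated by a vanishing fraction of the particles. This produces a penalty that diverges with $N$, together with a diverging noise on the partner of each infeasible particle. The first effect becomes a hard constraint in the limit, and the second becomes killing.

McKean--Vlasov equations with killing at a boundary have been studied in, for example, \cite{CHS,TN,Jettkant,CTZ}. There the boundary rule is part of the model. In \eqref{eq:cbo} there is no boundary and no particle is ever removed. To our knowledge, no earlier result identifies the large-population behavior of a consensus-based min-max method when $\env$ takes the value $+\infty$.

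\subsection{Main Results}

We write $B(z,w)$ for the open ball and $\mu[h]$ for $\int h\diff\mu$. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$. Constants $c,C>0$ may change from line to line and never depend on $N$. The parameters $\alpha,\beta,\lambda,\sigma,T>0$ are arbitrary and fixed. Throughout we assume:
\begin{enumerate}[label=(I)]
\item\label{ass:I} The laws $\rho_0^X,\rho_0^Y$ have densities between $C^{-1}e^{-C|z|^2}$ and $Ce^{-|z|^2/C}$.
\end{enumerate}
The first class of costs is defined by three conditions.
\begin{enumerate}[label=(L\arabic*)]
\item\label{ass:L1} For each $R>0$ there is $C_R$ such that, for $|x|,|x'|\le R$ and all $y,y'$,
\[|\rE(x,y)-\rE(x',y')|\le C_R\big((1+|y|)|x-x'|+|y-y'|\big).\]
\item\label{ass:L2} $|\rE-\Lambda|\le c_0$ for a constant $c_0$ and a function $\Lambda$ that is convex in $x$ and concave in $y$.
\item\label{ass:L3} The interior $K$ of $\{\env<\infty\}$ is nonempty and bounded, $\env$ is bounded on $K$, and for some $x_0\in K$ we have $\rE(x_0,y)\to-\infty$ as $|y|\to\infty$.
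\end{enumerate}
This class contains \eqref{eq:lagr} whenever $f$ is locally Lipschitz and convex up to a bounded function. It is stable under adding bounded Lipschitz functions of $(x,y)$, so it contains nonconvex--nonconcave costs. The second class is the following.
\begin{enumerate}[label=(B)]
\item\label{ass:B} $d_1=d_2=d$ and $\rE(x,y)=x\cdot Ay+f(x)+g(x,y)$, where $A$ is invertible, $f$ and $g$ are locally Lipschitz, $f$ is bounded below and $g$ is bounded.
\end{enumerate}

From a solution of \eqref{eq:mf} we require only that it is continuous and adapted and that the equation makes sense. That is, the stochastic integrals exist and, for almost every $t$, the integrals defining $m_t$ and $b_t(x)$ converge, the latter for $\dmf_t^X$-almost every $x$.

\begin{theorem}[Non-existence for \eqref{eq:mf}]\label{thm:non}
Assume \ref{ass:I} and either \ref{ass:L1}--\ref{ass:L3} or \ref{ass:B}. Then \eqref{eq:mf} has no solution on $[0,T]$, however small $T>0$ is.
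\end{theorem}

For the first class, the equation that replaces \eqref{eq:mf} is
\begin{align}\label{eq:kill}\tag{K CBO}
\begin{cases}
\diff\bX_t=-\lambda(\bX_t-m_t)\diff t+\sigma|\bX_t-m_t|\diff B_t^X,\\
\diff\bY_t=-\lambda(\bY_t-b_t(\bX_t))\diff t+\sigma|\bY_t-b_t(\bX_t)|\diff B_t^Y\quad\text{for }t<\tau,\\
\tau=\inf\{t\ge0:\bX_t\notin K\},\qquad \nu_t=\PP(\bY_t\in\cdot\,,\ t<\tau),\\
m_t=\conx(\one_K\dmf_t^X,\nu_t),\qquad b_t=\cony(\nu_t,\cdot)\ \text{ on }K,
\end{cases}
\end{align}
with the same initial law. The process $\bX$ is never killed and may return to $K$. The process $\bY$ is defined, and continuous, only before $\tau$.

\begin{theorem}[Existence and uniqueness for \eqref{eq:kill}]\label{thm:wp}
Assume \ref{ass:I}, \ref{ass:L1}--\ref{ass:L3} and $d_2\ge3$. Then \eqref{eq:kill} has a unique strong solution on $[0,T]$. The consensus $m_t$ stays in a compact subset of $K$, and $b_t$ is bounded and Lipschitz on $K$, uniformly in $t\le T$.
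\end{theorem}

\begin{theorem}[Mean-field limit of \eqref{eq:cbo}]\label{thm:mf}
Assume \ref{ass:I}, \ref{ass:L1}--\ref{ass:L3} and $d_2\ge3$. Let $(\bX^i,\bY^i,\tau^i)$ solve \eqref{eq:kill} with the initial data and Brownian motions of the $i$th pair in \eqref{eq:cbo}. For fixed $i$ and $t\in(0,T]$, the following limits hold in probability as $N\to\infty$:
\begin{gather*}
\int_0^T|m_s^N-m_s|^2\diff s+\sup_{s\le T}|X_s^i-\bX_s^i|\to0,\\
\sup_{s\le t}|Y_s^i-\bY_s^i|\to0\ \text{ on }\{t<\tau^i\},\qquad
|Y_t^i|\to\infty\ \text{ on }\{t>\tau^i\}.
\end{gather*}
\end{theorem}

Despite the loss of mass, the limit solves constrained nonconvex--concave problems.

\begin{corollary}[Global convergence]\label{cor:glob}
In addition to the assumptions of Theorem \ref{thm:wp}, let $\rE$ be concave in $y$, and let $\env$ be continuous on $\overline K$ with a unique minimizer $x^*\in\overline K$. Then, as $\min\{\alpha,\beta\}\to\infty$,
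\[
\sup_{t\le T}|m_t-x^*|\to0,\qquad \EE|\bX_T-x^*|^2\to e^{-(2\lambda-d_1\sigma^2)T}\,\EE|\bX_0-x^*|^2 .
\]
\end{corollary}

Under \ref{ass:B} the only feasible point is $x^*=0$, and we find the exact speed of the blow-up.

\begin{theorem}[Bilinear games]\label{thm:bil}
Assume \ref{ass:I} and \ref{ass:B}, with any $d\ge1$, and put
\[
R_t:=\max_{i\le N}|Y_t^i|,\qquad \kappa_*:=\frac{\sigma^2}{2\log2-1}.
\]
Let $\diff\bX_t^i=-\lambda\bX_t^i\diff t+\sigma|\bX_t^i|\diff B_t^{X,i}$ with $\bX_0^i=X_0^i$. Then for fixed $i$, in probability as $N\to\infty$,
\[
\sup_{t\le T}\Big|\frac{\log R_t}{\log N}-\kappa_*t\Big|\to0,\qquad
\int_0^T|m_t^N|^2\diff t+\sup_{t\le T}|X_t^i-\bX_t^i|\to0 .
\]
\end{theorem}

\begin{remark}
The exponent $\kappa_*$ does not depend on $\lambda,\alpha,\beta,d$ or the cost, so no drift strength prevents the explosion. The consensus $m^N$ has no temperature bias in the limit. For $d=1$, isotropic and anisotropic noise give the same law, so Theorem \ref{thm:bil} covers the two introductory examples of \cite{BHQ} with either noise.
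\end{remark}

\begin{remark}
Theorem \ref{thm:mf} gives no rate. The condition $d_2\ge3$ enters once, through the transience of Brownian motion. We do not treat the killed limit for $d_2\le2$, for anisotropic noise, or for unbounded $K$.
\end{remark}

\subsection{Paper structure}

Section \ref{sec:lem} collects the tools. The main one is a lower bound on the number of particles that follow a prescribed path. It needs no regularity of the consensus maps, and it replaces the Wasserstein stability estimates of \cite{GHV,HW}. Sections \ref{sec:non}--\ref{sec:bil} prove the four theorems in order. The existence part of Theorem \ref{thm:wp} is obtained along with the particle limit in Section \ref{sec:mf}.

\section{Necessary Lemmas}\label{sec:lem}

Every process above solves an equation of the form
\begin{align}\label{eq:gen}
\diff Z_t=-\lambda(Z_t-a_t)\diff t+v_t\diff B_t,\qquad v_t:=\sigma|Z_t-a_t|.
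\end{align}
We call $a$ its \emph{target} and $v$ its \emph{volatility}. The drift has modulus $\lambda v/\sigma$.

\subsection{Estimates for the weighted means}

\begin{lemma}[Gibbs inequality]\label{lem:gibbs}
Let $\mu$ be a nonzero measure of mass at most one, let $h$ be bounded above on its support, and let $\pi$ be the probability measure proportional to $e^h\mu$. Then $\pi[h]\ge\inf_Sh+\log\mu(S)$ for every Borel set $S$ with $\mu(S)>0$.
\end{lemma}
\begin{proof}
The quantity $\pi[h]-\log\mu[e^h]$ is the relative entropy of $\pi$ with respect to $\mu$, so it is nonnegative. Moreover $\mu[e^h]\ge\mu(S)\exp(\inf_Sh)$.
\end{proof}

If $\rE$ is within $c_0$ of a function concave in $y$, then Lemma \ref{lem:gibbs} and Jensen's inequality give
\begin{align}\label{eq:inner}
F(x):=\rE(x,\cony(\nu,x))\ge\inf_S\rE(x,\cdot)+\beta^{-1}\log\nu(S)-2c_0 .
\end{align}
We use this when $\nu$ is empirical or $x\in K$. The point $\conx(\mu,\nu)$ is the mean of $\pi\propto e^{-\alpha F}\mu$, and
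\begin{align}\label{eq:outer}
\pi[F]\le\sup_SF-\alpha^{-1}\log\mu(S).
\end{align}

Under \ref{ass:L1}--\ref{ass:L3}, the set $\{\env<\infty\}$ is convex and equals $\overline K$. We translate so that $x_0=0$ and define
\[
\phi(x):=\inf\{s>0:x\in sK\}-1 .
\]
This function is convex and Lipschitz, and $K=\{\phi<0\}$. We fix a ball $B_*$ about the origin on which $\phi\le-1/2$.

\begin{lemma}[Growth of the cost]\label{lem:geo}
Assume \ref{ass:L1}--\ref{ass:L3}. The following hold with constants independent of $\alpha$ and $\beta$.
\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} $\rE(x,y)\le C-c|\phi(x)||y|$ for $x\in\overline K$.
\item\label{G2} $|\phi(x)|\,|\cony(\nu,x)|\le C\big(1+L-\beta^{-1}\log\nu(B(0,L))\big)$ for $x\in K$, $L>0$ and every nonzero $\nu$ of mass at most one.
\item\label{G3} For each $\eps>0$ there are $\theta\in(0,\frac12]$ and finitely many unit vectors $\ue_k$ with the following property. If $\phi(x)\ge\eps$, then for some $k$ and all $L\ge1/\theta$ we have $\rE(x,\cdot)\ge\theta L|x|$ on $B(L\ue_k,\theta L)$.
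\end{enumerate}
\end{lemma}
\begin{proof}
The concave function $\Lambda(0,\cdot)$ tends to $-\infty$, so $\Lambda(0,y)\le C-c|y|$. Also $\Lambda\le C$ on $\overline K\times\RR^{d_2}$. Writing $x\in\overline K$ as $(1-|\phi(x)|)x'$ with $x'\in\partial K$, we get \ref{G1} by convexity. For \ref{G2}, apply Lemma \ref{lem:gibbs} with $h=\beta\rE(x,\cdot)$ and $S=B(0,L)$, and use \ref{G1} and \ref{ass:L1}.

For \ref{G3}, first let $\phi(x)=\eps$, and choose $s\in(0,1)$ with $\phi(sx)=\eps/2$. The closed convex set $\{y:\Lambda(sx,y)\ge\Lambda(sx,0)\}$ is unbounded, so it contains a ray $\RR_+\ue$. By convexity,
\[
s\Lambda(x,L\ue)\ge\Lambda(sx,L\ue)-(1-s)\Lambda(0,L\ue)\ge cL-C .
\]
By \ref{ass:L1} and \ref{ass:L2}, we then have $\Lambda(x',y)\ge c'L$ for $x'$ near $x$, $y\in B(L\ue,\theta L)$ and $L\ge1/\theta$, provided $\theta$ is small. Cover $\{\phi=\eps\}$ by finitely many such neighborhoods. For these $y$ we may assume $\Lambda(0,y)\le0$, and convexity gives $\Lambda(ux',y)\ge u\Lambda(x',y)$ for $u\ge1$. Decreasing $\theta$ yields \ref{G3}.
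\end{proof}

\subsection{The number of particles in a tube}

A \emph{tube} starting at a stopping time $s$ is a family of balls $B(z_t,w_t)$, $t\ge s$, with continuous adapted center and width. We require $z$ to be absolutely continuous, and $w>0$ to be nondecreasing or absolutely continuous. The \emph{speed} of the tube is $V_t:=|\dot z_t|+(\dot w_t)_-$, where the last term is zero for nondecreasing $w$. A tube is \emph{static} if $z$ and $w$ are constant.

Consider pairs $(X^i,Y^i)$ of solutions of \eqref{eq:gen}, with arbitrary adapted targets and independent Brownian motions. Fix an $X$-tube and a $Y$-tube, either of which may be omitted. A pair is \emph{inside at time $t$} if its members have stayed in their tubes throughout $[s,t]$. For each tube, let $\underline v_t$ and $\overline v_t$ be the smallest and largest volatility of the corresponding members of the pairs inside. Given $\eta\in(0,1]$, the \emph{action} of the tube is
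\begin{align}\label{eq:action}
\int_s^t\Big[(1+\eta)\frac{V_u^2}{2\underline v_u^2}+C_\eta\Big(1+\frac{\overline v_u^2}{w_u^2}\Big)\Big]\diff u .
\end{align}
Here $0/0=0$, and the integrand is zero once no pair is inside. Let $\Gamma_t$ be the sum of the actions of the tubes. Let $n_s$ count the pairs that lie in the balls $B(z_s,w_s/2)$ at time $s$.

\begin{lemma}[Tube estimate]\label{lem:tube}
There are $C_\eta,c_\eta>0$, depending only on $\eta,\lambda,\sigma,d_1,d_2$, such that for every $\gamma>0$:
\begin{enumerate}[label=(T\arabic*)]
\item\label{T1} With conditional probability at least $1-e^\gamma/(c_\eta n_s)$ given $\rF_s$, at least $c_\eta n_se^{-\Gamma_t}$ pairs are inside at every time $t$ with $\Gamma_t\le\gamma$.
\item\label{T2} For a single pair, if $s=0$ and $\Gamma_t\le\gamma$ almost surely, then the pair is inside at time $t$ with probability at least $c_\eta e^{-\gamma}\PP(n_0=1)$.
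\end{enumerate}
\end{lemma}

The proof uses a barrier of Krylov--Safonov type \cite{KS}. For a static tube, \ref{T2} is a version of the lower mass bound of Fornasier, Klock and Riedl \cite{FKR}. Outside Section \ref{sec:bil} we take $\eta=1$.

\begin{proof}
Let $\chi(\xi)=q^k$, where $q=(1-|\xi|^2)_+$ and $k\ge3$. Put $\xi_t=(Z_t-z_t)/w_t$ for a solution $Z$ of \eqref{eq:gen} in $\RR^d$. An increase of $w$ can only increase $\chi(\xi_t)$. With $W=V+\lambda v/\sigma$, the remaining drift of $\chi(\xi_t)$ is at least
\[
q^{k-2}\Big[-2kq|\xi|\frac Ww+\frac{v^2}{w^2}\big(2k(k-1)|\xi|^2-kdq\big)\Big].
\]
For $|\xi|\le1$ we have
\[
2kq|\xi|\frac Ww\le2k(k-2)|\xi|^2\frac{v^2}{w^2}+\frac k{k-2}\frac{W^2}{2v^2}q^2,\qquad
2|\xi|^2-dq\ge-\frac{(d+2)^2}8q^2 .
\]
Choose $k$ large, and then $C_\eta$ large. The drift is then at least $-\chi(\xi_t)$ times the integrand of \eqref{eq:action}.

Let $u_t^i$ be the product of the functions $\chi$ for the $i$th pair, kept at zero after its first exit. Then $S_t:=e^{\Gamma_t}\sum_iu_t^i$ is a bounded submartingale as long as $\Gamma_t\le\gamma$, and $S_s\ge(3/4)^{2k}n_s$. This gives \ref{T2}.

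Since $|\nabla\chi|^2\le C\chi$ and the Brownian motions are independent, $\diff\langle S\rangle\le Ce^\Gamma S\diff\Gamma$. Stop when $S$ reaches $S_s/2$ or $\Gamma$ exceeds $\gamma$. At that time, It\^o's formula gives
\[
\EE\big[(S_s-S)_+^2\mid\rF_s\big]\le\EE\Big[\int\one_{\{S<S_s\}}\diff\langle S\rangle\Bigm|\rF_s\Big]\le CS_se^\gamma .
\]
Hence $S$ reaches $S_s/2$ with conditional probability at most $4Ce^\gamma/S_s$. The number of pairs inside is at least $e^{-\Gamma_t}S_t$, which proves \ref{T1}.
\end{proof}

\subsection{Crossing the boundary of $K$}

\begin{lemma}[Crossing estimate]\label{lem:cross}
Assume \ref{ass:L1}--\ref{ass:L3} and let $\delta\in(0,1]$. Let $s$ be a stopping time, and let $X$ solve \eqref{eq:gen} with a target $m$ satisfying $\phi(m)\le-\delta$ after $s$. If $\eps>0$ and $h\in(0,T]$ are $\rF_s$-measurable and $\phi(X_s)\ge-\eps$, then
\[
\PP\big(\phi(X)<\eps\text{ on }[s,s+h]\mid\rF_s\big)\le C_\delta\,\eps/\sqrt h .
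\]
\end{lemma}
\begin{proof}
Put $a=\frac\delta2\sqrt{h/T}$. We may assume $\phi(X_s)<\eps$ and $2\eps<a$. Let $l\le\phi$ be affine with $l(X_s)=\phi(X_s)$. Since $l(0)\le-1$ and $\phi$ is Lipschitz, $c\le|\nabla l|\le C$. The process $U=\eps-l(X)$ starts in $(0,2\eps]$. Stop at the first time $\vartheta$ at which $U=a$, $\phi(X)=\eps$, or time $s+h$ is reached.

Before $\vartheta$, the process $U$ is positive, $X$ is bounded, and $l(X)-l(m)\ge\delta/2$. Thus $U$ has bounded drift and volatility bounded below. For a large constant $k$, the drift of $1-e^{-kU/a}$ is therefore at most $-c/a^2$. Consequently
\[
\EE\big[1-e^{-kU_\vartheta/a}+c(\vartheta-s)/a^2\mid\rF_s\big]\le2k\eps/a .
\]
On the event in the statement, $U_\vartheta=a$ or $\vartheta=s+h$. In either case the integrand is bounded below by a positive constant.
\end{proof}

\section{Proof of Theorem \ref{thm:non}}\label{sec:non}

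Suppose that a solution exists. Then $m$ is deterministic and square integrable. By pathwise uniqueness, $\bX$ is a function of $(\bX_0,B^X)$, so it is independent of $(\bY_0,B^Y)$. Fix $t\in(0,T]$ and $x$ with $\env(x)=\infty$. By \ref{G3}, or directly under \ref{ass:B}, there are a unit vector $\ue$ and $\theta\in(0,\frac12]$ such that $\rE(x,\cdot)\ge cL$ on $B(L\ue,\theta L)$ for all large $L$.

Condition on $\bX$. The target $a_s=b_s(\bX_s)$ of $\bY$ becomes a deterministic element of $L^2(0,t)$. Choose $M\ge1$ so that $J=\{s\le t:|a_s|\le M\}$ has positive measure. For $L\ge4M$, consider the $Y$-tube
\begin{align}\label{eq:exptube}
z_s=4M\Big(\frac L{4M}\Big)^{|J\cap[0,s]|/|J|}\ue,\qquad w_s=\theta|z_s| .
\end{align}
It moves only at times in $J$, and at those times the volatility inside is at least $\sigma|z_s|/4$. At all times the volatility inside is at most $\sigma(2|z_s|+|a_s|)$. The action is therefore at most $C(1+\log^2L)$, with $C$ depending on $\bX$ but not on $L$. By \ref{T2} and \ref{ass:I},
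\[
\EE\big[e^{\beta\rE(x,\bY_t)}\mid\bX\big]\ge\exp\big(\beta cL-C(1+\log^2L)\big).
\]
Letting $L\to\infty$, we see that the denominator of $b_t(x)$ is infinite whenever $\env(x)=\infty$. The set of these $x$ contains a ball. This ball has positive $\dmf_t^X$-measure, by \ref{T2} for a static $X$-tube. Since $t\in(0,T]$ was arbitrary, this contradicts the definition of a solution. \qed

\section{Proof of Theorem \ref{thm:wp}}\label{sec:wp}

We prove the bounds and uniqueness here. Existence is shown in Step 4 of Section \ref{sec:mf}. Let $(X,Y)$ be any solution of \eqref{eq:kill}, written without bars. Put $H_t:=\max_{s\le t}\phi(X_s)$, so that $\{t<\tau\}=\{H_t<0\}$.

\step{Step 1: Estimates near the boundary.}
As the mean of a probability measure on $K$, the point $m_t$ lies in $K$. By \ref{T2}, $X$ stays in $B_*$ during $[0,T]$ with positive probability. On that event the path of $Y$ is bounded. Hence there is $M$ such that
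\[
\dmf_t^X(B_*)\ge1/M,\qquad\nu_t(B(0,M))\ge1/M\qquad(t\le T).
\]
By \eqref{eq:inner} and \ref{G1}, the function $\rE(x,b_t(x))$ is bounded on $[0,T]\times K$. The denominators of $b_t$ and $m_t$ are thus bounded below. Jensen's inequality gives $\phi(m_t)\le-\delta$ for some $\delta>0$, so Lemma \ref{lem:cross} applies to $X$.

The adjoint of the generator of $X$ maps the constant $1$ to $d_1(\lambda+\sigma^2)$. The maximum principle, applied after smoothing $m$ and adding a small constant diffusion, bounds the density of $X_t$ by $e^{d_1(\lambda+\sigma^2)t}\|\rho_0^X\|_\infty$. In particular, $\phi(X_t)$ has a density on $[-1,1]$ that is bounded uniformly in $t\le T$.

For $a\in[-\frac12,0]$, let $\tau_a$ be the first time that $\phi(X)\ge a$. Starting in $K$, the process $X$ travels a distance $u$ within time $h$ with probability at most $Ch/u^2$. Therefore, for $0\le s<s+h\le T$,
\begin{align}\label{eq:holder}
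\PP(s<\tau_a\le s+h)\le C\int_0^1\min\{1,h/u^2\}\diff u\le C\sqrt h .
\end{align}
On $\{-\eps\le H_t<0\}$, distinguish the cases $\tau_{-\eps}=0$, $(t-\eps)_+<\tau_{-\eps}\le t$ and $0<\tau_{-\eps}\le t-\eps$. The density bound, \eqref{eq:holder} and Lemma \ref{lem:cross}, respectively, give
\begin{align}\label{eq:layer}
\PP(-\eps\le H_t<0)\le C\sqrt\eps .
\end{align}

\step{Step 2: The inner consensus is bounded.}
Suppose that $|b_t(x)|\le C|\phi(x)|^{-a}$ on $[0,T]\times K$. By \ref{G2} this holds with $a=1$. Since $X$ is independent of $(Y_0,B^Y)$, Gr\"onwall's inequality gives $\EE[|Y_t|^2\mid X]\le C|H_t|^{-2a}$ on $\{t<\tau\}$. By \eqref{eq:layer}, $\nu_t[|y|^p]\le C$ whenever $0<p\le1$ and $ap<1/2$. By \ref{G1},
\[
|y|e^{\beta\rE(x,y)}\le C|y|^p|\phi(x)|^{-(1-p)} .
\]
We may thus replace $a$ by $1-p$. The successive choices $p=\frac25,\frac45,1$ give $a=\frac35,\frac15,0$.

So $b$ is bounded, and each moment of $\nu_t$ is bounded on $[0,T]$. By \ref{ass:L1}, $b_t$ is uniformly Lipschitz on $K$. We extend it to $\overline K$ by continuity, and to $\RR^{d_1}$ by composing with the projection onto $\overline K$. We use the extended equation to continue $Y$ beyond $\tau$.

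\step{Step 3: Uniqueness.}
Let $(X',Y')$ be a second solution with the same data, and put
\[
\Delta_t:=|m_t-m_t'|+\sup_K|b_t-b_t'|,\qquad D_t^2:=\int_0^t\Delta_s^2\diff s .
\]
By the Burkholder--Davis--Gundy and Gr\"onwall inequalities,
\begin{align}\label{eq:bdg}
\Big\|\sup_{s\le t}\big(|X_s-X_s'|+|Y_s-Y_s'|\big)\Big\|_{L^6}\le CD_t .
\end{align}
For $x\in K$ the weight $e^{\beta\rE(x,\cdot)}$ is bounded and Lipschitz. Moreover $\EE[|Y_t|+|Y_t'|\mid X_0,B^X]\le C$. Comparing numerators and denominators, first for $b$ and then for $m$, we obtain
\begin{align}\label{eq:Delta}
\Delta_t\le CD_t+C\,\PP\big(\one_{\{t<\tau\}}\ne\one_{\{t<\tau'\}}\big)+C\,\PP\big(\one_K(X_t)\ne\one_K(X_t')\big).
\end{align}

We compare exit times by restarting at the first exit, in the spirit of \cite{BGG}. On $\{\tau\le t<\tau'\}$ we have $\tau>0$ and $\phi(X_\tau')\ge-C|X_\tau-X_\tau'|$. By \eqref{eq:holder}, $\tau$ has no atom in $(0,T]$. Lemma \ref{lem:cross}, H\"older's inequality and \eqref{eq:bdg} give
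\begin{gather*}
\PP(\tau\le t<\tau')\le C\,\EE\Big[\frac{|X_\tau-X_\tau'|}{\sqrt{t-\tau}};\,0<\tau<t\Big]\le Ck(t)D_t,\\
k(t)^{6/5}:=\EE\big[(t-\tau)^{-3/5};\,0<\tau<t\big].
\end{gather*}
If $\tilde\tau$ is an independent copy of $\tau$, then Fubini's theorem and \eqref{eq:holder} show that
\[
\int_0^Tk(t)^{12/5}\diff t\le C\,\EE\big[|\tau-\tilde\tau|^{-1/5};\,0<\tau,\tilde\tau<T\big]<\infty .
\]
Thus $k\in L^2(0,T)$. Exchange the two solutions, and denote the sum of the two resulting functions again by $k$.

For the last term of \eqref{eq:Delta} we use Yudovich's device of letting an integrability exponent tend to infinity \cite{Yud}. For $p\ge2$, It\^o's formula for $|X-X'|^p$ and H\"older's inequality give
\[
\|X_t-X_t'\|_{L^p}^2\le Cp\,G_t,\qquad G_t:=\int_0^te^{Cp(t-s)}\Delta_s^2\diff s,
\]
with $C$ independent of $p$. Take $\eps=e\|X_t-X_t'\|_{L^p}$. The last probability in \eqref{eq:Delta} is at most
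\[
\PP(|\phi(X_t)|\le C\eps)+\PP(|X_t-X_t'|>\eps)\le C\eps+e^{-p}.
\]
Since $D_t^2\le G_t$, we conclude that $\dot G_t\le C(p+k(t)^2)G_t+Ce^{-2p}$. If $D_s=0$, this gives $D_t^2\le Ce^{Cp(t-s)-2p}$ for $t\ge s$. Letting $p\to\infty$ shows that $D_t=0$ for $t\le s+1/C$. After finitely many steps $D_T=0$, and \eqref{eq:bdg} shows that the solutions coincide. \qed

\begin{proof}[Proof of Corollary \ref{cor:glob}]
Let $\beta\ge1$. In this proof no constant depends on $\alpha$ or $\beta$. Since $m_t\in K$, every static $X$-tube has bounded action. Put $M=\sup_{t\le T}\sup_{B_*}|b_t|$, which is finite. Apply \ref{T2} to the static tubes $B_*$ and $B(0,w)$, where $w=1+\vartheta M$ and $\vartheta>0$. This gives $\nu_t(B(0,w))\ge p(\vartheta)>0$. By \ref{G2}, $M\le C(2+\vartheta M-\log p(\vartheta))$. Choosing $\vartheta=1/(2C)$ bounds $M$ uniformly. By \ref{T2} again, every fixed ball has $\nu_t$-mass, respectively $\dmf_t^X$-mass, bounded below uniformly in $t\le T$, $\alpha$ and $\beta$.

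Fix $\eps>0$. By compactness and continuity there are finitely many balls $S_k$ such that each $x\in\overline K$ satisfies $\inf_{S_k}\rE(x,\cdot)\ge\env(x)-\eps$ for some $k$. By \eqref{eq:inner} with $c_0=0$,
\[
\env(x)-\eps-C_\eps/\beta\le\rE(x,b_t(x))\le\env(x)\qquad(x\in K).
\]
Apply \eqref{eq:outer} with a small ball in $K$ close to $x^*$. The outer Gibbs measure $\pi_t$ satisfies
\[
\pi_t[\env]\le\env(x^*)+2\eps+C_\eps(\alpha^{-1}+\beta^{-1}).
\]
As $x^*$ is the only minimizer on the compact set $\overline K$, the mean $m_t$ of $\pi_t$ tends to $x^*$ uniformly in $t$. Hence $X_T$ converges in $L^2$ to the value at $T$ of the solution of \eqref{eq:gen} with target $x^*$. It\^o's formula gives the stated second moment.
\end{proof}

\section{Proof of Theorem \ref{thm:mf}}\label{sec:mf}

We first control the particle system directly. We then identify its limit by compactness, as in \cite{Szn,HQ}. Write $F_t^N(x):=\rE(x,b_t^N(x))$ and $H_t^i:=\max_{s\le t}\phi(X_s^i)$.

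\step{Step 1: A priori bounds.}
We claim that there are $M,\delta>0$ such that, for all $t_0,\eps,L>0$, the following hold w.h.p.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $|m_t^N|\le M$, $\rho_t^{X,N}(B_*)\ge1/M$ and $\rho_t^{Y,N}(B(0,M))\ge1/M$ for all $t\le T$.
\item\label{P2} $F_t^N(x)\ge L|x|$ whenever $t_0\le t\le T$ and $\phi(x)\ge\eps$.
\item\label{P3} $\phi(m_t^N)\le-\delta$ for $t_0\le t\le T$.
\end{enumerate}
By \ref{G2} and \eqref{eq:inner}, the last bound in \ref{P1} implies
\begin{align}\label{eq:apriori}
|b_t^N|\le C/|\phi|\ \text{ on }K,\qquad F_t^N\ge-C\ \text{ on }\{\phi\le1\}.
\end{align}
To prove the claim, let
\[
\zeta:=T\wedge\inf\Big\{t:|m_t^N|\ge M_1\text{ or }\sup_{B_*}|b_t^N|\ge M_2\Big\},
\]
with $M_1,M_2$ chosen below. We apply \ref{T1} from time $0$ to time $\zeta$, always with the static $X$-tube $B_*$. Each application has $n_0\ge cN$ w.h.p.\ and action bounded independently of $N$.

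First take \ref{G3} with $\eps=1$, and use the static $Y$-tubes $B(\ue_k/\theta,1)$. There is $t_1=t_1(M_1,M_2)>0$ such that $\Gamma\le1$ up to $t_1\wedge\zeta$. Until then, each pair of tubes contains a fraction at least $p_0$ of the pairs, where $p_0>0$ does not depend on $M_1,M_2$. By \eqref{eq:inner}, $F_t^N(x)\ge|x|-C$ for all $x$, while $F_t^N\le C$ on $B_*$. By \eqref{eq:outer}, $|m_t^N|\le C_0$ for $t\le t_1\wedge\zeta$, with $C_0$ independent of $M_1,M_2$. Set $M_1=1+C_0+\sup_K|x|$.

Next use the static $Y$-tube $B(0,\vartheta M_2)$, where $\vartheta M_2\ge1$. Its action is bounded in terms of $\vartheta$, independently of $M_2$. A fraction at least $p_1(\vartheta)>0$ of the pairs is therefore inside up to $\zeta$, and \ref{G2} gives
\[
\sup_{B_*}|b_t^N|\le C\big(1+\vartheta M_2-\log p_1(\vartheta)\big).
\]
Take $\vartheta=1/(2C)$, and then $M_2$ so large that the right side is less than $M_2$. This also proves \ref{P1} up to $\zeta$.

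Now take \ref{G3} with the given $\eps$. Use the tubes \eqref{eq:exptube} with $M_2$ in place of $M$, a large $L'$ in place of $L$, $\ue=\ue_k$ and $J=[0,t_0]$. Their action up to $\zeta$ is at most $C(1+\log^2L')$. By \eqref{eq:inner},
\[
F_t^N(x)\ge\theta L'|x|-C(1+\log^2L')\qquad(t_0\le t\le\zeta,\ \phi(x)\ge\eps).
\]
Since $|x|$ is bounded below outside $K$, a large $L'$ gives \ref{P2} up to $\zeta$.

Finally, by convexity,
\[
\phi(m_t^N)\le\rho_t^{X,N}\big[\phi\,e^{-\alpha F_t^N}\big]\big/\rho_t^{X,N}\big[e^{-\alpha F_t^N}\big].
\]
For $t_0\le t\le\zeta$, the set $K$ contributes at most $-c$ to the numerator. The layer $\{0\le\phi\le\eps\}$ contributes at most $C\eps$, by \eqref{eq:apriori}. The contribution of $\{\phi>\eps\}$ tends to zero as $L\to\infty$. The denominator is at most $C$, and the constants do not depend on $t_0$. A small $\eps$ and a large $L$ give \ref{P3} up to $\zeta$.

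Taking $t_0=t_1$, we see that both quantities defining $\zeta$ are still strictly below their thresholds at time $\zeta$. They are continuous, so $\zeta=T$ w.h.p. This proves the claim. In the estimates below we stop when one of these bounds fails, which changes probabilities by $o(1)$.

\step{Step 2: The boundary layer is negligible.}
We show that
\begin{align}\label{eq:thin}
\lim_{\eps\to0}\limsup_{N\to\infty}\int_0^T\Big[\PP(|H_t^1|<\eps)+\PP(|\phi(X_t^1)|<\eps)\Big]\diff t=0 .
\end{align}
By \ref{P1} and Kolmogorov's criterion, the laws of $X^1$ are tight on path space. Also $\phi(X_0^1)$ has no atom. Hence the event $\{\phi(X_0^1)<\eps,\ H_{t_0}^1\ge-\eps\}$ has asymptotically small probability when $t_0$ and $\eps$ are small. Outside this event, either $H_t^1\ge\eps$ for all $t$, or the level $-\eps$ is not reached before $t_0$. In the latter case, \ref{P3} and Lemma \ref{lem:cross} show that $H^1$ spends more than time $h$ in $(-\eps,\eps)$ with probability at most $C\eps/\sqrt h+o(1)$. This handles the first term.

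For the second term, let $\phi_\eps$ be a mollification of $\phi$ with $|\phi_\eps-\phi|\le\eps$. Let $\psi$ be smooth and convex, with $0\le\psi'\le6\eps$ and $\psi''\ge1$ on $[-2\eps,2\eps]$. For small $\eps$ and $t\ge t_0$, on $\{|\phi|<\eps\}$ we have $|\nabla\phi_\eps|\ge c$ by convexity, and $|x-m_t^N|\ge c\delta$ by \ref{P3}. Since $\phi_\eps$ is convex, It\^o's formula for $\psi(\phi_\eps(X^1))$ bounds the expected time spent in $\{|\phi|<\eps\}$ during $[t_0,T]$ by $C\eps+o(1)$. This proves \eqref{eq:thin}.

\step{Step 3: Partners of infeasible particles escape.}
We show that for all $t\in(0,T]$ and $\eps,L>0$,
\begin{align}\label{eq:escape}
\PP\big(H_t^1>\eps,\ |Y_t^1|\le L\big)\to0 .
\end{align}
By tightness, after discarding an event of arbitrarily small probability, there is a fixed $h>0$ with the following property. On $\{H_t^1>\eps\}$, some interval $I\subset[h,t]$ of length $h$ satisfies $\eps/2\le\phi(X^1)\le1/h$ on $I$. For any $L'$, \ref{P2} and \ref{ass:L1} then give $|b_s^N(X_s^1)|\ge2L'$ on $I$, w.h.p. Define
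\[
\Theta_t:=\sigma^2\int_0^t|Y_s^1-b_s^N(X_s^1)|^2\diff s .
\]
It follows that $\sup_{s\le t}|Y_s^1|\ge L'$ or $\Theta_t\ge\sigma^2hL'^2$.

The drift of $Y^1$ has modulus $\lambda/\sigma$ times its volatility. By Girsanov's theorem it vanishes under an equivalent measure $\tilde\PP$, and $\PP(E)\le C\tilde\PP(E)^{1/2}$ for all $E\in\rF_T$. Under $\tilde\PP$ the coordinates of $Y^1$ are orthogonal local martingales with common bracket $\Theta$. Thus $Y_s^1=W(\Theta_s)$ for a Brownian motion $W$ in $\RR^{d_2}$ with initial law $\rho_0^Y$.

If $|Y_t^1|\le L$, then $W$ visits $\overline{B(0,L)}$ after reaching distance $L'$, or after time $\sigma^2hL'^2$. The $\tilde\PP$-probability of this does not depend on $N$. Since $d_2\ge3$, it tends to zero as $L'\to\infty$. This proves \eqref{eq:escape}.

\step{Step 4: Identification of the limit, and existence.}
Let $\chi_n$ be a Lipschitz cutoff equal to $1$ on $\{\phi\le-1/n\}$ and to $0$ on $\{\phi\ge-1/(2n)\}$. Let $Y^{i,n}$ solve \eqref{eq:gen} with target $(\chi_nb_t^N)(X_t^i)$ and the data $(Y_0^i,B^{Y,i})$. Then $Y_t^{i,n}=Y_t^i$ on $\{H_t^i\le-1/n\}$. By \eqref{eq:apriori}, the target is bounded by $Cn$.

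Let $Q^N$ be the empirical measure of the paths $(X^i,(Y^{i,n})_{n\ge1})$. The law of one such path is tight. By exchangeability, so is the law of $Q^N$ \cite[Proposition 2.2]{Szn}. Pass to a subsequence and, by Skorokhod's theorem, realize the systems so that $Q^N\to Q$ almost surely.

Denote the coordinate processes by $X$ and $Y^{(n)}$, and the running maximum of $\phi(X)$ by $H$. The condition that $Y_t^{(n')}=Y_t^{(n)}$ whenever $n'\ge n$ and $H_t<-1/n$ is closed, so it holds $Q$-almost surely. It defines a process $Y_t$ on $\{H_t<0\}$. Put $\nu_t:=Q(Y_t\in\cdot\,,H_t<0)$.

By \eqref{eq:thin} and Fatou's lemma, for almost every $t$ we have $Q(H_t=0)=Q(\phi(X_t)=0)=0$ almost surely. Fix such a $t>0$, and let $\psi$ be continuous on $\RR^{d_2}$ and vanish at infinity. Let $\omega_n:\RR\to[0,1]$ be continuous, equal to $1$ below $-2/n$ and to $0$ above $-1/n$. Then
\begin{align*}
&\big|\rho_t^{Y,N}[\psi]-Q^N[\omega_n(H_t)\psi(Y_t^{(n)})]\big|\\
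&\qquad\le\|\psi\|_\infty\,Q^N(|H_t|\le2/n)+\frac1N\sum_{i=1}^N|\psi(Y_t^i)|\one_{\{H_t^i>2/n\}} .
\end{align*}
Let $N\to\infty$, using \eqref{eq:escape}, and then let $n\to\infty$. We obtain $\rho_t^{Y,N}[\psi]\to\nu_t[\psi]$ in probability.

By \ref{G1}, the functions $e^{\beta\rE(x,y)}$ and $ye^{\beta\rE(x,y)}$ vanish as $|y|\to\infty$. In the supremum norm they depend continuously on $x\in K$. The denominators are bounded below by \ref{P1}. Therefore $b_t^N\to b_t:=\cony(\nu_t,\cdot)$ locally uniformly on $K$, in probability.

The outer weights $e^{-\alpha F_t^N}$ thus converge locally uniformly on $K$. They are bounded near $\partial K$, which carries no limiting mass. By \ref{P2}, $(1+|x|)e^{-\alpha F_t^N(x)}\to0$ uniformly on each set $\{\phi\ge\eps\}$. Hence, in probability,
\[
m_t^N\to m_t:=\conx\big(\one_KQ(X_t\in\cdot),\nu_t\big).
\]
By dominated convergence, for each $n$,
\begin{align}\label{eq:coef}
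\int_0^T\Big(|m_t^N-m_t|^2+\|\chi_n(b_t^N-b_t)\|_\infty^2\Big)\diff t\to0\quad\text{in probability}.
\end{align}

Let $\mathcal L_t^N$ be the generator of a pair with targets $m_t^N$ and $(\chi_nb_t^N)(x)$, and define $\mathcal L_t$ in the same way from $m_t,b_t$. Write $Z=(X,Y^{(n)})$. Take $\psi\in C_c^2(\RR^{d_1+d_2})$, times $s<t$, and a bounded continuous functional $\Phi$ of $Z|_{[0,s]}$. Then
\[
Q^N\Big[\Phi\cdot\Big(\psi(Z_t)-\psi(Z_s)-\int_s^t\mathcal L_u^N\psi(Z_u)\diff u\Big)\Big]
\]
is an average of orthogonal martingale increments, so its second moment is $O(1/N)$. By \eqref{eq:coef} we may replace $\mathcal L^N$ by $\mathcal L$ and pass to the limit. Using countably many such tests, we find that almost surely the $Q$-law of $Z$ solves the martingale problem for $\mathcal L$, with initial law $\rho_0^X\otimes\rho_0^Y$.

The coefficients of the corresponding stochastic equation are Lipschitz in the state. So this law is that of its strong solution. Patching over $n$, we see that almost every realization of $(m,b)$ gives a strong solution of \eqref{eq:kill}. This proves existence, and completes the proof of Theorem \ref{thm:wp}.

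\step{Step 5: Conclusion.}
By Section \ref{sec:wp}, the pair $(m,b)$ is deterministic and does not depend on the subsequence. Hence \eqref{eq:coef} holds along the whole sequence on the original probability space. Stop when the integral in \eqref{eq:coef} exceeds a small number, and apply Gr\"onwall's inequality. This gives $X^i\to\bX^i$ uniformly on $[0,T]$, in probability. Likewise $Y^{i,n}$ converges uniformly to the solution with target $(\chi_nb_t)(\bX_t^i)$. This proves the convergence of $Y^i$ on the event $\{\max_{s\le t}\phi(\bX_s^i)<-1/n\}$, and these events exhaust $\{t<\tau^i\}$.

On $\{t>\tau^i\}$, Lemma \ref{lem:cross} gives $\max_{s\le t}\phi(\bX_s^i)>0$ almost surely. Since $H_t^i$ converges to this maximum, \eqref{eq:escape} shows that $|Y_t^i|\to\infty$ in probability on that event. \qed

\section{Proof of Theorem \ref{thm:bil}}\label{sec:bil}

The swarm is pushed outwards in a direction $\ue$ by particles whose target is its extreme point in the direction $-\ue$. At position $\xi R_t\ue$, such a particle has volatility about $\sigma(1+\xi)R_t$. This is the origin of the function
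\[
\Psi(\xi):=\int_0^\xi\frac{u\diff u}{(1+u)^2},\qquad\Psi(1)=\log2-\frac12=\frac{\sigma^2}{2\kappa_*},
\]
which appears in both the upper and the lower bound. Put
\begin{gather*}
\ell:=\log N,\qquad\bar R_t:=\max_{s\le t}R_s,\qquad r_t:=\min_{|\ue|=1}\max_{i\le N}\ue\cdot Y_t^i,\\
\hat x:=\frac{A^\top x}{|A^\top x|},\qquad\zeta:=T\wedge\inf\Big\{t:\int_0^t|m_s^N|^2\diff s\ge1\Big\},
\end{gather*}
and keep the notation $F_t^N(x)=\rE(x,b_t^N(x))$. Always $|b_t^N|\le R_t$. If a fraction at least $p$ of the particles satisfies $\hat x\cdot Y_t^i\ge a\ge0$, then Lemma \ref{lem:gibbs} gives
\begin{align}\label{eq:half}
\hat x\cdot b_t^N(x)\ge a-\frac{C(1-\log p)}{|x|},\qquad F_t^N(x)\ge c\,a|x|-C(1-\log p).
\end{align}

Fix $\kappa\in(0,\kappa_*)$, and take $\eta\in(0,\frac1{10}]$ so small that
\begin{align}\label{eq:eta}
(1+\eta)\Big(\frac{1+3\eta}{1-3\eta}\Big)^2\frac\kappa{\kappa_*}\le1-2\eta .
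\end{align}
We use Lemma \ref{lem:tube} with this $\eta$. Say that a ball at positive distance from the origin \emph{points to} $\ue$ if $\hat x\cdot\ue\ge1-\eta$ on it. Fix finitely many balls such that, for every unit vector $\ue$, one of them points to $\ue$. Every static $X$-tube has action $O(1)$ up to $\zeta$. Also fix a finite set $\mathcal N$ of unit vectors such that every unit vector has inner product at least $1-\eta^2$ with some element of $\mathcal N$.

\step{Step 1: Upper bound.}
Let $p=(1+\eta)\ell/\Psi(1)$ and $\omega=(1+\eta)\sigma^2p/2=(1+\eta)^2\kappa_*\ell$. Put $\xi_t^i=|Y_t^i|/(\ell e^{\omega t})$, and stop when some $\xi^i$ reaches $1$. The function $y\mapsto\Psi(|y|)$ is $C^2$, and the volatility of $Y^i$ is at most $\sigma(1+\xi^i)\ell e^{\omega t}$. So the drift of $U^i=\exp(p\Psi(\xi^i))$ is at most
\[
U^i\Big[\Big(\frac{\xi^i}{1+\xi^i}\Big)^2\Big(\frac{\sigma^2p^2}2-p\omega\Big)+Cp\Big].
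\]
The bracket is negative unless $(\xi^i)^2\le C/p$, and in that case $U^i\le C$. The drift is therefore at most $Cp$. By \ref{ass:I}, $R_0\le C\sqrt\ell$ w.h.p., and then $U_0^i\le C$. The probability of stopping before $T$ is thus at most $CNpe^{-p\Psi(1)}+o(1)=o(1)$. Hence, w.h.p.,
\begin{align}\label{eq:upper}
R_t\le\ell N^{(1+\eta)^2\kappa_*t}\qquad(t\le T).
\end{align}

\step{Step 2: Two lower bounds on the mass.}
Fix a ball $S$ and $\vartheta>0$. Apply \ref{T1} to the static $X$-tube $S$ and the $Y$-tube $B(0,\vartheta\bar R_t)$. The latter has speed zero and $\overline v\le2\sigma\bar R_t$, so the action is $O(1)$. Thus, w.h.p.,
\begin{align}\label{eq:res}
\#\{i:X_t^i\in S,\ |Y_t^i|<\vartheta\bar R_t\}\ge cN\qquad(t\le\zeta).
\end{align}

We next show that, w.h.p.,
\begin{align}\label{eq:origin}
\rho_t^{X,N}\big(B(0,2\ell^{-2})\big)\ge\ell^{-C}\qquad(t\le\zeta).
\end{align}
Let $\dot W=-(|m^N|^2-4W)_+$, and use the $X$-tube with center $0$ and width $w=\sqrt W$, as long as $W\ge\ell^{-4}$. It shrinks only when $|m^N|>2w$. At such times every volatility inside lies between $\frac12\sigma|m^N|$ and $\frac32\sigma|m^N|$. The integrand in \eqref{eq:action} is therefore always at most $C(1+|\dot w|/w)$.

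Let $W_0$ range over a grid of $[\ell^{-4},2]$ with $O(\ell^4)$ points, containing the endpoints and of mesh at most $e^{-4T}\ell^{-4}$. Each action is at most $C\log\ell$, and $n_0\ge cN\ell^{-2d}$ w.h.p. So \ref{T1} holds for all grid points simultaneously, w.h.p. The map $W_0\mapsto W_t$ is $e^{4T}$-Lipschitz. For $t\le\zeta$, its values at the two endpoints are at most $\ell^{-4}$ and at least $1$. Hence some grid point has $W_t\in[\ell^{-4},2\ell^{-4}]$, which proves \eqref{eq:origin}.

By \eqref{eq:outer} and \eqref{eq:origin}, the outer Gibbs measure $\pi_t^N$, whose mean is $m_t^N$, satisfies
\begin{align}\label{eq:piF}
\pi_t^N[F_t^N]\le C(\log\ell+\ell^{-2}R_t)\qquad(t\le\zeta).
\end{align}

\step{Step 3: The initial layer.}
In this step we stop when $R_t$ reaches $\ell^2$. For a unit vector $\ue$, let $\psi(y)=(\ue\cdot y-2)_+^3$. Completing the square shows that the drift of $\psi(Y^i)$ is at least $-\frac{3\lambda^2}{4\sigma^2}\psi(Y^i)$. So $e^{Ct}\rho_t^{Y,N}[\psi]$ is a submartingale, and its martingale part has variance at most $C\ell^{12}/N$. It follows that $\rho_t^{Y,N}[\psi]\ge c$ throughout, except with probability $C\ell^{12}/N$. A union bound over an $\ell^{-2}$-net of the sphere gives, w.h.p.,
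\begin{align}\label{eq:halfmass}
\rho_t^{Y,N}(\{y:\ue\cdot y\ge1\})\ge c\ell^{-6}\qquad\text{for all }|\ue|=1\text{ and }t\le T\text{ with }\bar R_t\le\ell^2 .
\end{align}
Combining this with \eqref{eq:half} and \eqref{eq:piF}, we obtain
\begin{align}\label{eq:early}
|m_t^N|\le C\log\ell\qquad\text{for }t\le\zeta\text{ with }\bar R_t\le\ell^2 .
\end{align}

Let $s_0$ be the first time that $R_t=\ell^{1.1}$, and let $t_N=\ell^{-0.9}$. Fix a unit vector $\ue$. Use a static $X$-tube pointing to $-\ue$. Use the $Y$-tube of width $|z_t|/4$ whose center grows exponentially from $\ell^{1/4}\ue$ to $2\ell^{1.1}\ue$ during $[0,t_N]$. By \ref{ass:I}, $n_0\ge Ne^{-C\sqrt\ell}$ w.h.p. Before $s_0$, a pair $(x,y)$ inside satisfies, by \eqref{eq:half} and \eqref{eq:halfmass},
\[
2\ell^{1.1}\ge|y-b_t^N(x)|\ge\hat x\cdot(b_t^N(x)-y)\ge-C\log\ell+|z_t|/2\ge|z_t|/4 .
\]
Up to $t_N\wedge s_0\wedge\zeta$, the action is at most $C(\ell^{0.9}\log^2\ell+\ell^{0.8})=o(\ell)$. By \ref{T1}, w.h.p.\ some pair is still inside at that time. A pair inside at $t_N$ would have $|y|>\ell^{1.1}$. Hence $s_0\wedge\zeta\le t_N$ w.h.p.

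\step{Step 4: One distant particle makes the swarm round.}
Fix $G\ge2$, and let $s_k$ be the first time that $R_t=G^k\ell^{1.1}$. By \eqref{eq:upper}, only $O(\ell)$ indices have $s_k<\zeta$. Fix one, and write $s=s_k$, $R=R_s=\bar R_s$ and $s''=s_{k+2}\wedge\zeta$.

In this step and the next we use $O(1)$ tubes for each $k$. Each has $\Gamma\le(1-\eta)\ell$ up to $s''$, and each starts with at least $cN$ pairs by \eqref{eq:res}. By \ref{T1} and a union bound, w.h.p.\ all of them remain nonempty until $s''$, for all $k$ simultaneously.

Put $s'=s+a_1/\ell$. If $a_1>0$ is small, the exponential martingale inequality shows that, except with probability $O(1/N)$, no $Y$-particle moves by more than $R/10$ during $[s,s']$. In particular $s'<s_{k+1}$.

Take a static $X$-tube pointing to the direction of a $Y$-particle of modulus $R$ at time $s$. For $x$ in this tube and $t\in[s,s']$, \eqref{eq:half} with $p=1/N$ gives $|b_t^N(x)|\ge0.8R-C\ell\ge0.7R$. For $\ue\in\mathcal N$, take the $Y$-tube of width $a_2R$ whose center moves linearly from $0$ to $3a_2R\ue$ during $[s,s']$ and then rests. If $a_2\le1/10$, then $\underline v\ge0.3\sigma R$ while it moves. Also $\overline v\le2\sigma G^2R$ until $s''$. The action is at most
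\[
\frac{100a_2^2}{\sigma^2a_1}\,\ell+O(1)\le\frac\ell2
\]
for small $a_2$ and large $N$. The constants $a_1,a_2$ do not depend on $G$. Since these tubes are nonempty,
\begin{align}\label{eq:round}
r_t\ge a_2R\qquad(s'\le t\le s'').
\end{align}

\step{Step 5: Growth at the sharp rate.}
Use the time variable $u=\kappa\ell(t-s')$, and put $\varrho(u)=\eta a_2Re^u$. We claim that
\begin{align}\label{eq:growth}
r_t\ge\varrho(u)\qquad(s'\le t\le s'').
\end{align}
Let $u_j=\log(1/\eta)+j\log(1+\eta)$. By \eqref{eq:round}, the claim holds for $u\le u_0$. Assume that it holds for $u\le u_j$. For $\ue\in\mathcal N$, start at time $s'$ with a static $X$-tube pointing to $-\ue$ and the $Y$-tube
\[
z(u)=(1+3\eta)\,\varrho(u_j)\,e^{-2u_j}\big(e^{2(u\wedge u_j)}-1\big)\ue,\qquad w=\eta\varrho(0).
\]
For $u\le u_j$, write $\xi=e^{u-u_j}$. Then $|z|\ge(\xi-\eta)\varrho(u)$, and the speed in the original time is $(1+3\eta)2\kappa\ell\xi\varrho(u)$. By \eqref{eq:half} and the induction hypothesis, a pair $(x,y)$ inside satisfies
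\begin{align*}
|y-b_t^N(x)|\ge\hat x\cdot(b_t^N(x)-y)&\ge\varrho(u)-C\ell+(1-\eta)|z|-w\\
&\ge(1-3\eta)(1+\xi)\varrho(u),
\end{align*}
where we used $R\ge\ell^{1.1}$. Moreover $\overline v/w=O(1)$ until $s''$. Since $\diff t=\diff\xi/(\kappa\ell\xi)$, the action is at most
\[
(1+\eta)\Big(\frac{1+3\eta}{1-3\eta}\Big)^2\frac{2\kappa\ell}{\sigma^2}\int_0^1\frac{\xi\diff\xi}{(1+\xi)^2}+O(1)\le(1-\eta)\ell,
\]
by \eqref{eq:eta}. So the tubes remain nonempty. For $u\ge u_j$ they are at rest, and therefore
\[
r_t\ge\big[(1+3\eta)(1-\eta^2)^2-\eta\big]\varrho(u_j)\ge(1+\eta)\varrho(u_j)=\varrho(u_{j+1}).
\]
This extends the claim to $u\le u_{j+1}$. Since $r_t\le G^2R$ until $s''$, only $O(1)$ steps are needed to prove \eqref{eq:growth}.

\step{Step 6: Conclusion.}
Before $s_{k+1}$ we have $r_t\le GR$. So \eqref{eq:growth} gives, whenever $s_k<\zeta$,
\begin{align}\label{eq:stage}
(s_{k+1}\wedge\zeta)-s_k\le\frac{\log G+C_1}{\kappa\ell},
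\end{align}
with $C_1$ independent of $G$. In particular $s_1\wedge\zeta\le2t_N$. By \eqref{eq:early}, the integral of $|m^N|^2$ over $[0,s_1\wedge\zeta]$ tends to zero.

Every $t\in[s_1,\zeta]$ lies in some interval $[s_{k+1},s_{k+2}]$, so \eqref{eq:round} gives $r_t\ge a_2G^{-2}\bar R_t$. By \eqref{eq:half} with $p=1/N$ and \eqref{eq:piF},
\[
|m_t^N|\le C\,\frac{\ell+\ell^{-2}R_t}{r_t}\le C\ell^{-0.1}\qquad(s_1\le t\le\zeta).
\]
Therefore $\zeta=T$ w.h.p., and $\int_0^T|m_t^N|^2\diff t\to0$ in probability. The convergence of $X^i$ follows by Gr\"onwall's inequality.

Finally, \eqref{eq:stage} and $R_t\ge r_t\ge a_2G^{-2}\bar R_t$ give, uniformly in $t\in[s_1,T]$,
\[
\frac{\log R_t}{\ell}\ge\frac{\log G}{\log G+C_1}\,\kappa t-o(1).
\]
The same bound holds for $t\le s_1\le2t_N$, since then $R_t\ge1$ by \eqref{eq:halfmass}. Given $\kappa$ and $\eta$, we may take $G$ arbitrarily large. We may also take $\kappa$ arbitrarily close to $\kappa_*$ and $\eta$ arbitrarily small. Together with \eqref{eq:upper}, this proves the theorem. \qed

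\end{document}
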